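# THE EXACT SWITCH FROM MEMORIZING TO LEARNING: A UNIVERSAL PROFILE FOR THE RETRIEVAL MARGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Storing a pool of pretraining tasks stops paying at some pool size $K^*$. For dice under a uniform prior, $\ln K^*$ is known to stay within a constant of the learning toll $\Lambda$, the mutual information between task and context. We determine $K^*$ up to a factor $1+o(1)$ for a class of families that includes dice, Markov chains, hidden Markov models and linear regression. The prior may have any density with a finite logarithmic moment, and one explicit curve in each dimension gives the answer. Among priors that are not purely singular, $\ln K^*-\Lambda$ has a finite limit exactly when the prior has a density of finite entropy. Jeffreys' prior minimizes this limit, and the minimum grows as $\sqrt{(d/2)\ln d}$ with the dimension $d$. We also locate the switch for Zipf pools of every exponent. At exponent one, the pool's entropy at the switch is quadratic in the toll.

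## 1 INTRODUCTION

A predictor that stores its training tasks has an advantage over one that knows only their prior. The advantage shrinks as the pool grows, and transformers pretrained on large pools learn each task from the context (Raventós et al., 2023). Anonymous (2026) calls this advantage the retrieval margin and defines the switch $K^*(T)$ as the first pool size at which it is no larger than a fixed storage cost. Their selection theorem (their Theorem 2) bounds the switch from below for every family. For categorical tasks under the uniform Dirichlet prior it gives

$$\ln K^*(T)=\Lambda(T)+O(1).$$

This leaves two questions. *(1) Where exactly is the switch, and for which families and priors does it follow the toll?* And *(2) what determines its distance from the toll?*

Their computations suggest that an exact answer exists. For a four-sided die and a cost of one nat, the distance is $-0.52$, $-0.48$ and $-0.51$ at $T=32$, $128$ and $512$. Their proof, however, rests on a closed-form second moment for one prior. It confines the distance to an interval whose width grows linearly with the alphabet, and it does not reach the Markov, hidden-Markov or regression families of their experiments.

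We compute the limit of the whole margin curve. Near the switch, the stored tasks compatible with a context behave like a Poisson cloud under a Gaussian likelihood, and the margin becomes an explicit integral. This answers the first question, with a necessary and sufficient condition on any prior that is not purely singular (§3). The same calculation answers the second, by showing how the distance depends on the prior, the dimension and the weights of the pool (§4).

## 2 From the learning toll to the retrieval margin

**The toll is an average.** A task $\theta\in\Theta\subset\mathbb R^d$ is drawn from a prior $\Pi$ and generates a context $X=X_{1:T}$ with law $P_\theta$ and density $p_\theta$. Let $M$ be the marginal law of $X$, with density $m$. The information density and the toll are

$$\imath=\ln\frac{p_\theta(X)}{m(X)},\qquad \Lambda(T)=\mathbb E\,\imath .$$

**The margin prices a pool.** Draw $\theta_1,\dots,\theta_K$ independently from $\Pi$ and give them weights $w_1,\dots,w_K$ summing to one. The retrieval margin is

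$$\Delta(w,T)=\mathbb E\,D_{\rm KL}\Big(\sum_k w_kP_{\theta_k}\,\Big\|\,M\Big).$$

We write $\Delta(K,T)$ for equal weights. For a storage cost $c>0$, the switch is $K^*(T)=\min\{K:\Delta(K,T)\le c\}$, with $\min\emptyset=\infty$.

**Definition of a regular family.** Put $\omega(y)=(1+|y|)^{-d-1}$. A family is *regular* if there are an open set $\Theta_0\subset\Theta$, with $\Theta\setminus\Theta_0$ Lebesgue-null, and a constant $C$ such that the following hold for large $T$. All objects are assumed measurable.

- **(R1) The likelihood is locally quadratic.** For each $\theta\in\Theta_0$ there are a positive definite $\mathcal I(\theta)$ and vectors $Z_T$, tight under $P_\theta$, such that for every $R$, in $P_\theta$-probability,
$$\sup_{|h|\le R}\Big|\ln\frac{p_{\theta+h/\sqrt T}(X)}{p_\theta(X)}-h^\top Z_T+\tfrac12h^\top\mathcal I(\theta)h\Big|\to0 .$$
We write $J=\sqrt{\det\mathcal I}$ for the unnormalized Jeffreys density.

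- **(R2) The task can be estimated.** There are an injective $C^1$ map $\Phi$ from $\Theta_0$ into a Euclidean space, statistics $\hat\Phi_T(X)$, and a finite function $B\ge1$ with $T\,\mathbb E_\theta|\hat\Phi_T-\Phi(\theta)|^2\le B(\theta)$. Some $d$ coordinates of $\Phi$ form a map $\Phi_\circ$ that is at most $C$-to-one and has Jacobian $j=|\det D\Phi_\circ|>0$.

- **(R3) Tasks can be rounded.** There is a map $\theta\mapsto\bar p_\theta$ from $\Theta$ to a countable set of probability densities, and a probability vector $\nu_T$ on that set, with
$$\mathbb E_\theta\big[\ln_+^2(p_\theta/\bar p_\theta)\big]\le C,\qquad \nu_T(\bar p_\theta)\ge T^{-d/2}\omega(\theta)/C .$$
Each compact Lebesgue-null subset of $\Theta$ has $o(T^{d/2})$ images.

- **(R4) Degeneracies are mild.** For some $\epsilon>0$, $\int_{\Theta_0}(B^\epsilon+j^{-\epsilon}+J^{1+\epsilon})\,\omega\,d\theta<\infty$.

None of these conditions involves the prior. They allow the Fisher information to vanish or diverge on approach to $\Theta\setminus\Theta_0$.

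**Definition of the profile.** Let $g_t(v)=(1-e^{-tv})/v$, with $g_t(0)=t$. For a positive random variable $\xi$, define

$$\mathcal F(\xi)=\int_0^\infty\big(e^{-\mathbb E g_t(\xi)}-e^{-t}\big)\frac{dt}{t^2}. \tag{1}$$

Let $G$ have the Gamma$(d/2,1)$ law. The *profile* in dimension $d$ is $F_d(z)=\mathcal F(e^{-G}/z)$. Since $\mathbb Ee^{-(n-1)G}=n^{-d/2}$,

$$F_d(z)=\frac1z\int_0^\infty\big(e^{-z\psi_d(t)}-e^{-zt}\big)\frac{dt}{t^2},\qquad \psi_d(t)=\sum_{n\ge1}\frac{(-1)^{n-1}t^n}{n!\,n^{d/2}}. \tag{2}$$

## 3 One curve locates the switch in every regular family

Write $N_T=(T/2\pi)^{d/2}$. When the prior has a density $f$, write $\rho=J/f$.

**Theorem 1 (Exact selection threshold).** *Let the family be regular, let $c>0$, and let $\mathbb E\ln(1+|\theta|)<\infty$.*

*(i) Suppose that $\Pi$ has a density. If $K/N_T\to\lambda\in(0,\infty)$, then*

$$\Delta(K,T)\to\mathsf D(\lambda):=\mathbb E\,F_d\big(\lambda/\rho(\theta)\big). \tag{3}$$

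*The equation $\mathsf D(\lambda)=c$ has a unique root $\lambda^*$, and*

$$K^*(T)=(\lambda^*+o(1))\,(T/2\pi)^{d/2}.$$

*(ii) If the density has finite differential entropy, then*

$$\ln K^*(T)=\Lambda(T)+\gamma+o(1),\qquad \gamma=\ln\lambda^*+\frac d2-\mathbb E\ln\rho(\theta)\in\mathbb R. \tag{4}$$

*In this case (3) also holds for the pool actually drawn: $D_{\rm KL}(\frac1K\sum_kP_{\theta_k}\|M)\to\mathsf D(\lambda)$ in $L^1$.*

*(iii) If $\Pi$ is not purely singular and does not have a density of finite differential entropy, then $\ln K^*(T)-\Lambda(T)\to+\infty$.*

**Proposition 1 (Regular families).** *The following families are regular:*

- *dice on any alphabet of size $A\ge2$;*
- *Markov chains on that alphabet, with a uniform first symbol;*
- *hidden Markov models on that alphabet, with any number $S$ of states and a uniform first state, taken up to relabelling of the states;*
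- *linear regression with standard Gaussian inputs and Gaussian noise of known positive variance.*

Both are proved in Appendix A. They cover all eight families of Anonymous (2026), under each of the Dirichlet and Gaussian priors used there.

For hidden Markov models, $\Theta$ consists of the tasks whose states are ordered by their probability of emitting the first symbol. Folding a prior onto this set changes neither the margin nor the toll. It multiplies a label-symmetric density by $S!$.

The density in Theorem 1 need not be continuous, bounded or positive. Part (iii) shows that a restriction on the prior is nevertheless necessary. A coin with prior density proportional to $1/(|\theta-\frac12|\ln^2|\theta-\frac12|)$ switches at a constant times $\sqrt T$, yet $K^*/e^{\Lambda}\to\infty$.

> **The switch has an exact location.** The family and the prior enter only through the dimension and the distribution of $J/f$.

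## 4 The prior and the pool weights move the switch

### 4.1 Jeffreys' prior gives the smallest offset

We call the constant $\gamma$ in (4) the *offset*.

**Theorem 2 (Size of the offset).** *Fix $c>0$.*

*(i) Under the hypotheses of Theorem 1(ii),*

$$\gamma\ge\gamma_d:=\frac d2+\ln F_d^{-1}(c),$$

*with equality if and only if $f$ is proportional to $J$ almost everywhere on $\{f>0\}$.*

*(ii) As $d\to\infty$, $\gamma_d\sim\sqrt{(d/2)\ln d}$. For a die with $d+1$ sides and a symmetric $\mathrm{Dir}(\alpha)$ prior, with $\alpha>0$ fixed,*

$$\gamma\sim\sqrt{v_\alpha\,d\ln d},\qquad v_\alpha=\frac12+\Big(\alpha-\frac12\Big)^2\Big(\sum_{n\ge0}\frac1{(\alpha+n)^2}-\frac1\alpha\Big).$$

*For regression with a standard Gaussian prior, $\gamma\sim\sqrt{d\ln d}$.*

For the uniform prior, $v_1=\frac14+\frac{\pi^2}{24}$. The earlier proof placed this offset between $-c$ and a quantity linear in $d$, and neither end has the right order.

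### 4.2 A pool's entropy does not fix its switch

Anonymous (2026, Appendix H) extrapolates from equal weights that memorizing should stop paying when the entropy $H(w)$ of the pool reaches the toll, up to a constant. They experiment with Zipf weights, $w_k\propto k^{-s}$ for $k\le K$. Let $K_s^*(T)$ be the least $K$ at which such a pool has margin at most $c$.

**Theorem 3 (Zipf pools).** *Under the hypotheses of Theorem 1(ii), the margin of a Zipf pool is nonincreasing in $K$, and the following hold.*

*(i) If $0\le s<1$, then (3) and (4) hold for the Zipf margin and $K_s^*$, with $F_d(z)$ replaced by*

$$\mathcal F\big((1-s)U^{-s/(1-s)}e^{-G}/z\big),$$

*where $U$ is uniform on $(0,1)$ and independent of $G$.*

*(ii) If $s=1$, then $\ln K_1^*(T)\sim\Lambda(T)^2/(2c)$. The entropy of the pool at the switch is asymptotic to $\Lambda(T)^2/(4c)$.*

*(iii) If $s>1$, then $K_s^*(T)=\infty$ for all large $T$.*

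> **The switch can lie far above $e^{\rm toll}$.** With equal weights, the offset grows with the dimension under every prior. With Zipf weights of exponent one, the switch outgrows every power of the context length.

## 5 Related work

Raventós et al. (2023) compared trained transformers with the Bayes predictors of a finite pool and of its prior. The closest work is Anonymous (2026), to which we owe the formulation, the monotonicity of the margin, the bound $\Delta\ge\Lambda-\ln K$ and the selection theorem improved here. Hunt et al. (2026) place a related transition in Bayesian diffusion models where mutual information equals the log size of the data set, in a limit of large data and dimension. Theorem 1 resolves the bounded window in $\ln K$ over which the transition occurs at fixed dimension.

The margin is the expected divergence of a random resolvability code (Han & Verdú, 1993). Equivalently, it is the gap between mutual information and the InfoNCE bound with optimal critic (Poole et al., 2019). The upper bound in (6) below is the standard one of Hayashi (2006). Yagli & Cuff (2019) and Yassaee (2019) use Poissonization to obtain sharp decay rates for memoryless channels. There each symbol has its own input, while here one task generates the whole context. Gorle & Weissman (2026) find a Poisson limit at the analogous critical scale for a nearest-neighbour estimator of mutual information. Integral representations of logarithms like the one we use are a known tool (Merhav & Sason, 2020).

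The expansion of the toll is due to Ibragimov & Hasminskii (1973) and Clarke & Barron (1990) in smooth i.i.d. models, and Jeffreys' prior maximizes it (Clarke & Barron, 1994). We do not claim that expansion as a contribution. We verify it under our hypotheses because (4) needs it. Lemma 3 is a Bernstein–von Mises argument in the manner of Le Cam & Yang (2000), and the rounding in (R3) is a two-part code (Rissanen, 1984).

## 6 Discussion

**What the profile supplies.** The toll is the mean of the information density. The switch also depends on its fluctuations, which come from the Gaussian shape of the posterior, through $G$, and from the variation of $J/f$ across tasks. Jeffreys' prior removes the second source. The first is always present, and by itself it forces an offset of order $\sqrt{d\ln d}$.

**What the results do not cover.** They concern the two ideal predictors, and say nothing about whether training reaches either. They give no rate of convergence in $T$, and Theorem 2(ii) takes $T\to\infty$ before $d\to\infty$. We do not treat purely singular priors, or the reverse divergence that measures the memorizer on new tasks.

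## REFERENCES

E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

Anonymous. Language models as information ratchets: An information-thermodynamic perspective on in-context learning. Submission to ICLR 2027, 2026.

P. J. Bickel, Y. Ritov, and T. Rydén. Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Annals of Statistics*, 1998.

B. S. Clarke and A. R. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, 1990.

B. S. Clarke and A. R. Barron. Jeffreys' prior is asymptotically least favorable under entropy risk. *Journal of Statistical Planning and Inference*, 1994.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.

A. Gorle and T. Weissman. A Poisson transition and bias law for KSG mutual-information estimation. arXiv:2610.37941, 2026.

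T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 1993.

M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Transactions on Information Theory*, 2006.

H. Hunt, M. Kamb, and S. Ganguli. An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041, 2026.

I. A. Ibragimov and R. Z. Hasminskii. On the information in a sample about a parameter. In *Second International Symposium on Information Theory*, 1973.

L. Le Cam and G. L. Yang. *Asymptotics in Statistics*. Springer, 2000.

N. Merhav and I. Sason. An integral representation of the logarithmic function with applications in information theory. *Entropy*, 2020.

T. Petrie. Probabilistic functions of finite state Markov chains. *Annals of Mathematical Statistics*, 1969.

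B. Poole, S. Ozair, A. van den Oord, A. Alemi, and G. Tucker. On variational bounds of mutual information. In *International Conference on Machine Learning*, 2019.

A. Raventós, M. Paul, F. Chen, and S. Ganguli. Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression. In *Advances in Neural Information Processing Systems*, 2023.

J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*, 1984.

S. Yagli and P. Cuff. Exact exponent for soft covering. *IEEE Transactions on Information Theory*, 2019.

M. H. Yassaee. Almost exact analysis of soft covering lemma via large deviation. arXiv:1902.07956, 2019.

## A PROOFS

### A.1 Setting and notation

Constants $C$ may change from line to line and do not depend on $T$. Uniform integrability (UI) and tightness refer to all sufficiently large $T$. Let $\kappa\sim w$ be independent of $(\theta,X)$, and put

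$$Y_T=\imath-\ln N_T,\qquad V=w_\kappa e^{\imath},\qquad \Psi_X(t)=\mathbb E[g_t(V)\mid X].$$

In limits, $G$ is independent of $\theta$.

The margin is a symmetric convex function of $w$, hence Schur-convex. For every $s\ge0$, the Zipf vector of length $K$, padded with a zero, majorizes that of length $K+1$, because its partial sums have the smaller normalizer. So the margin is nonincreasing in $K$ for Zipf weights, including equal weights.

### A.2 An integral formula for the margin

**Lemma 1.** *For every family, prior, weight vector and $\varepsilon>0$,*

$$\Delta(w,T)\le\mathbb E\int_0^\infty\big(e^{-\Psi_X(t)}-e^{-t}\big)\frac{dt}{t^2}\le\Delta(w,T)+\sqrt2\,\|w\|_2, \tag{5}$$

$$e^{-\varepsilon}\,\mathbb E\big(\ln(\varepsilon V)-1\big)_+-\sqrt2\,\|w\|_2\le\Delta(w,T)\le\mathbb E\ln(1+V). \tag{6}$$

*For every positive random variable $\xi$,*

$$0\le\int_0^\varepsilon\big(e^{-\mathbb Eg_t(\xi)}-e^{-t}\big)\frac{dt}{t^2}\le\mathbb E\ln(1+\varepsilon\xi). \tag{7}$$

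*Proof.* **Step 1: a Laplace transform.** Fix $x$ with $0<m(x)<\infty$. The variables $L_k=p_{\theta_k}(x)/m(x)$ are i.i.d. with mean one. With $\bar L=\sum_kw_kL_k$, the margin is the $M$-average of $\mathbb E[\bar L\ln\bar L]$. For $y\ge0$,

$$y\ln y-y+1=\int_0^\infty\big(e^{-ty}-e^{-t}+(y-1)te^{-t}\big)\frac{dt}{t^2}.$$

Indeed, both sides and their first derivatives vanish at $y=1$, and both second derivatives equal $1/y$. The case $y=0$ follows by monotone convergence. The integrand is nonnegative, so Tonelli's theorem gives

$$\mathbb E[\bar L\ln\bar L]=\int_0^\infty\big(\mathbb Ee^{-t\bar L}-e^{-t}\big)\frac{dt}{t^2}.$$

**Step 2: the Poisson approximation.** By Bayes' rule,

$$a_k:=1-\mathbb Ee^{-tw_kL_k}=w_k\,\mathbb E[g_t(w_ke^\imath)\mid X=x].$$

Thus $\sum_ka_k=\Psi_x(t)$ and $0\le a_k\le\min(1,tw_k)$. Telescoping the products gives

$$0\le e^{-\sum_ka_k}-\prod_k(1-a_k)\le\min\big(1,\tfrac12t^2\|w\|_2^2\big).$$

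The product is $\mathbb Ee^{-t\bar L}$. The right side integrates against $dt/t^2$ to $\sqrt2\|w\|_2$, which proves (5).

**Step 3: the bounds.** Jensen's inequality, conditionally on $L_k$, gives $\mathbb E[L_k\ln\bar L]\le\mathbb E[L_k\ln(1+w_kL_k)]$. Summing with weights $w_k$ proves the upper bound in (6).

For the lower bound, note that $\Psi_X(t)\le t$, and restrict the integral in (5) to $t\le\varepsilon$. There $e^{-\Psi_X}-e^{-t}\ge e^{-\varepsilon}(t-\Psi_X)$. Moreover $t-g_t(v)\ge(t-1/v)_+$, and

$$\int_0^\varepsilon(t-1/v)_+\,t^{-2}dt\ge(\ln(\varepsilon v)-1)_+.$$

Finally, the bracket in (7) is at most $t-\mathbb Eg_t(\xi)$, and $t-g_t(v)\le t^2v/(1+tv)$. Integration gives (7). □

### A.3 The shape of the profile

**Lemma 2.** *Let $\xi>0$ satisfy $\mathbb E\ln(1+\xi)<\infty$ and $\mathbb E[1/\xi]=\infty$. Then $F(z)=\mathcal F(\xi/z)$ is at most $1+\mathbb E\ln(1+\xi/z)$, and it decreases continuously and strictly from $\infty$ to $0$. The function $y\mapsto F(e^y)$ is strictly convex. In particular this holds for $F_d$.*

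*Proof.* The bound follows from (7) with $\varepsilon=1$, since the integral over $t\ge1$ is at most one.

The function $\psi(t)=\mathbb Eg_t(\xi)$ is an increasing bijection of $[0,\infty)$, and $\psi(t)/t$ decreases strictly from $1$ to $0$. Hence $b(v)=1-v/\psi^{-1}(v)$ increases strictly from $0$ to $1$. Rescaling $t$ in (1) and exchanging integrals,

$$F(z)=\int_0^\infty\frac{dt}{t^2}\int_{\psi(t)}^te^{-zv}dv=\int_0^\infty e^{-zv}\,\frac{b(v)}v\,dv .$$

This gives continuity, monotonicity and the two limits. It also gives $zF'(z)=-\int_0^\infty e^{-u}b(u/z)\,du$, which is strictly increasing in $z$. For $F_d$, take $\xi=e^{-G}$ and note that $\mathbb Ee^G=\infty$. □

### A.4 The information density given the context

From here through A.6, the family is regular and $\mathbb E\ln(1+|\theta|)<\infty$.

**Lemma 3.** *Let $\Pi$ have a density. For every continuous $\varphi:[0,\infty]\to\mathbb R$,*

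$$\mathbb E[\varphi(e^{Y_T})\mid X]-\mathbb E_G\,\varphi\big(\rho(\theta)e^{-G}\big)\to0$$

*in probability under the joint law of $(\theta,X)$. In particular, $Y_T\Rightarrow\ln\rho(\theta)-G$.*

*Proof.* **Step 1: the posterior concentrates.** Given $X$, draw $\theta'$ from the posterior, independently of $\theta$. The pairs $(\theta,X)$ and $(\theta',X)$ have the same law. By (R2),

$$\Pr\big(\sqrt T|\hat\Phi_T-\Phi(\theta)|>R\big)\le\mathbb E\min(1,B/R^2),$$

so $\sqrt T|\Phi(\theta')-\Phi(\theta)|$ is tight.

On a compact subset of $\Theta_0$, the injective immersion $\Phi$ has a Lipschitz inverse. Such a subset can be chosen to contain both $\theta$ and $\theta'$ with probability arbitrarily close to one. Hence $\sqrt T|\theta'-\theta|$ is tight.

**Step 2: the local likelihood.** For $\Pi$-almost every $\theta$, we have $\theta\in\Theta_0$, $0<f(\theta)<\infty$, and $\theta$ is a Lebesgue point of $f$. Put $\theta_h=\theta+h/\sqrt T$. Then $f(\theta_h)/f(\theta)\to1$ in $L^1(|h|\le R)$ for every $R$.

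Let $n_T$ be the normal density with mean $\mathcal I^{-1}Z_T$ and covariance $\mathcal I^{-1}$, where $\mathcal I=\mathcal I(\theta)$. Define $\chi_T=T^{-d/2}f(\theta)e^\imath/n_T(0)$. By (R1), uniformly on $|h|\le R$,

$$\frac{p_{\theta_h}(X)}{m(X)}=\chi_T\,\frac{T^{d/2}n_T(h)}{f(\theta)}\,(1+o_P(1)). \tag{8}$$

By dominated convergence, errors that vanish in probability for almost every $\theta$ also vanish under the joint law.

**Step 3: the normalization.** Multiply (8) by $T^{-d/2}f(\theta_h)$ and integrate. Since $n_T\le J(\theta)$,

$$\Pr\big(\sqrt T|\theta'-\theta|\le R\mid\theta,X\big)=\chi_T\Big(\int_{|h|\le R}n_T+o_P(1)\Big).$$

As $R\to\infty$, the left side and the integral both tend to one in probability, uniformly in large $T$. This follows from Step 1 and the tightness of $Z_T$. Since $\chi_T$ does not depend on $R$, it tends to one in probability.

**Step 4: the limit.** The posterior law of $h$ therefore approaches $n_T$ in total variation, in probability. The map $y\mapsto\varphi(e^y)$ is bounded and uniformly continuous, so (8) yields

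$$\mathbb E[\varphi(e^{Y_T})\mid X]=\int\varphi\Big(\frac{(2\pi)^{d/2}n_T(h)}{f(\theta)}\Big)n_T(h)\,dh+o_P(1).$$

When $h\sim n_T$, the variable $(2\pi)^{d/2}n_T(h)$ has the law of $J(\theta)e^{-G}$, whatever the mean of $n_T$. □

### A.5 The tails of the information density

**Lemma 4.** *The variables $(Y_T)_+$ are UI. If $\Pi$ has a density, then $\mathbb E\ln_+\rho<\infty$. If it has a density of finite differential entropy, then $Y_T$ is UI and*

$$\Lambda(T)=\ln N_T+\mathbb E\ln\rho-\frac d2+o(1). \tag{9}$$

*For every other prior, $\Lambda(T)-\ln N_T\to-\infty$.*

*Proof.* **Step 1: the upper tail.** Let $q$ be the $\nu_T$-mixture of the rounded densities. Since $q\ge\nu_T(\bar p_\theta)\bar p_\theta$,

$$\imath\le\ln\frac{p_\theta}{\bar p_\theta}+\ln\frac1{\nu_T(\bar p_\theta)}+\ln\frac qm. \tag{10}$$

The positive parts of the first and third terms are bounded in $L^2$, by (R3) and $\mathbb E[q/m]\le1$. The second term is at most $\ln N_T+C+(d+1)\ln(1+|\theta|)$. Hence $(Y_T)_+$ is UI.

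**Step 2: priors with a singular part.** Some compact Lebesgue-null set $E$ has $\Pi(E)>0$. Apply (10) on $\{\theta\in E\}$, with $\nu_T$ replaced by the uniform law on the $o(T^{d/2})$ images of $E$. On that event $Y_T\to-\infty$ in probability. Together with Step 1, this gives $\mathbb EY_T\to-\infty$.

**Step 3: integrability under a density.** If $g\ge0$ and $\int_{\Theta_0}g\omega<\infty$, then $\mathbb E[g\omega/f]<\infty$. Since $\ln(1/\omega)$ is $\Pi$-integrable,

$$\mathbb E\ln_+(g/f)<\infty. \tag{11}$$

By (R4), this applies to $g=1,\ J,\ J^{1+\epsilon},\ B^\epsilon$ and $j^{-\epsilon}$. The choice $g=J$ gives $\mathbb E\ln_+\rho<\infty$. The choice $g=1$ shows that the entropy is finite exactly when $\mathbb E\ln_+f<\infty$.

**Step 4: infinite entropy.** The identity

$$\epsilon\ln f=(1+\epsilon)\ln(1/\rho)+\ln(J^{1+\epsilon}/f)$$

and (11) give $\mathbb E\ln_+(1/\rho)=\infty$. Lemma 3 and Fatou's lemma then give $\mathbb E(-Y_T)_+\to\infty$. Hence $\mathbb EY_T\to-\infty$.

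**Step 5: finite entropy.** Now (11) makes $\ln B$ and $\ln_+(1/j)$ integrable. Let $\hat\Phi_\circ$ be the coordinates of $\hat\Phi_T$ corresponding to $\Phi_\circ$, and put

$$r(\theta,x)=T^{d/2}j(\theta)\,\omega\big(\sqrt T(\Phi_\circ(\theta)-\hat\Phi_\circ(x))\big).$$

Since $\Phi_\circ$ is at most $C$-to-one, a change of variables gives $\int_{\Theta_0}r(\theta,x)\,d\theta\le C$ for every $x$. So $\zeta=r/(fe^\imath)$ has $\mathbb E\zeta\le C$. Solving for $\imath$,

$$-Y_T\le\ln\zeta+\ln f+\ln\frac1j+\frac{d+1}2\ln B+(d+1)\ln\Big(1+\sqrt{T/B}\,|\hat\Phi_T-\Phi(\theta)|\Big).$$

The positive parts of the first and last terms are bounded in $L^2$. Those of the other terms are integrable and do not depend on $T$. Thus $Y_T$ is UI. By Lemma 3, its limit is integrable and (9) holds. □

### A.6 Proof of Theorem 1

We prove the limit for general weights, which Theorem 3 also needs.

**Lemma 5.** *Let $\Pi$ have a density, and let $w$ depend on $T$. Suppose that $W_T=N_Tw_\kappa$ converges in law to a variable $W$ with values in $(0,\infty)$, and that $\ln_+W_T$ is UI. Then*

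$$\Delta(w,T)\to\int\mathcal F\big(\rho(\theta)We^{-G}\big)\,\Pi(d\theta),$$

*where $W$ and $G$ are independent and $\theta$ is held fixed inside $\mathcal F$.*

*Proof.* We have $\|w\|_2^2=\mathbb E\min(1,W_T/N_T)\to0$. It therefore suffices to find the limit of the integral in (5), where $V=W_Te^{Y_T}$.

Fix $t$. The monotone functions $u\mapsto\mathbb Eg_t(W_Tu)$ converge pointwise on $[0,\infty]$ to the continuous function $\varphi(u)=\mathbb Eg_t(Wu)$. The convergence is therefore uniform, and Lemma 3 gives

$$\Psi_X(t)-\mathbb E_{W,G}\,g_t\big(\rho(\theta)We^{-G}\big)\to0\quad\text{in probability.}$$

On $t\ge\varepsilon$ the integrand in (5) is at most $t^{-2}$, so that part converges by dominated convergence.

By (7), applied given $X$, the part over $t<\varepsilon$ is at most $\mathbb E\ln(1+\varepsilon V)$. This tends to zero with $\varepsilon$, uniformly in $T$, because $\ln_+V\le\ln_+W_T+(Y_T)_+$ is UI. The same bound handles the limiting integral, since $\ln_+W$ and $\ln_+\rho$ are integrable. □

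**Step 1: part (i).** Lemma 5 with $W=1/\lambda$ gives (3). By Lemma 2 and $\mathbb E\ln_+\rho<\infty$, the function $\mathsf D$ is finite, continuous and strictly decreasing from $\infty$ to $0$. So $\lambda^*$ exists and is unique.

For $\lambda<\lambda^*<\lambda'$ and large $T$,

$$\Delta(\lfloor\lambda N_T\rfloor,T)>c>\Delta(\lfloor\lambda'N_T\rfloor,T).$$

Monotonicity in $K$ gives $K^*/N_T\to\lambda^*$.

**Step 2: the offset.** Subtracting (9) from $\ln K^*=\ln N_T+\ln\lambda^*+o(1)$ gives (4).

**Step 3: the pool actually drawn.** For a fixed pool, let $I_{\rm pool}$ be the mutual information between an index $\kappa\sim w$ and a context drawn from $P_{\theta_\kappa}$. Then

$$D_{\rm KL}\Big(\sum_kw_kP_{\theta_k}\Big\|M\Big)=\sum_kw_kD_{\rm KL}(P_{\theta_k}\|M)-I_{\rm pool}. \tag{12}$$

Take equal weights. The variables $D_{\rm KL}(P_\theta\|M)-\ln N_T=\mathbb E[Y_T\mid\theta]$ are UI. Truncation and a variance bound then show that the sum on the right of (12), minus its mean, tends to zero in $L^1$.

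By the chain rule, $I_{\rm pool}$ is the information that the context carries about $\mathbf 1_{\{\kappa=k\}}$, plus a term that does not involve $\theta_k$. Replacing $\theta_k$ therefore changes it by at most the entropy of that indicator, which is at most $\ln(eK)/K$. The Efron–Stein inequality gives $\operatorname{Var}I_{\rm pool}\le\ln^2(eK)/K\to0$. This completes (ii).

**Step 4: part (iii).** By Lemma 4, $\Lambda-\ln N_T\to-\infty$. It remains to show that $\liminf K^*/N_T>0$.

Let the absolutely continuous part of $\Pi$ be $a\Pi_1$, where $a>0$ and $\Pi_1$ is a probability measure. Let $m_1$ and $\imath_1$ be the marginal and the information density for $\Pi_1$. When the task comes from $\Pi_1$, we have $\imath=\imath_1-\ln(m/m_1)$. Here $\imath_1-\ln N_T$ is tight by Lemma 3, and $m/m_1$ has mean at most one. So $\Pr(Y_T\ge-b)\ge a/2$ for some $b$ and all large $T$.

By (6) with $\varepsilon=1$,

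$$\Delta(\lfloor\lambda N_T\rfloor,T)\ge\frac a{2e}\Big(\ln\frac1\lambda-b-1\Big)_+-o(1).$$

For a small enough fixed $\lambda$ this exceeds $c$, so $K^*\ge\lambda N_T$ eventually. □

### A.7 Proof of Proposition 1

**Regression.** Let $y=\theta^\top x+\mathcal N(0,\sigma^2)$ and $\Theta_0=\mathbb R^d$. The log-likelihood is quadratic, so the law of large numbers gives (R1) with $\mathcal I=\sigma^{-2}I_d$. For (R2), take $\Phi(\theta)=\theta$, $\hat\Phi_T=T^{-1}\sum_ty_tx_t$ and $B=C(1+|\theta|^2)$. Then (R4) holds for $\epsilon<\frac12$.

For (R3), round $\theta$ to a nearest $\bar\theta\in T^{-1/2}\mathbb Z^d$ and take $\nu_T\propto\omega(\bar\theta)$. For large $T$,

$$\mathbb E_\theta[p_\theta/p_{\bar\theta}]=\big(1-2|\theta-\bar\theta|^2/\sigma^2\big)^{-T/2}\le C,$$

which suffices because $\ln_+^2y\le y$. A compact null set meets $o(T^{d/2})$ cells, since the volumes of its shrinking neighbourhoods tend to zero.

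**The discrete families.** A task is a list of probability rows. We use all but the last entry of each row as coordinates. Below, $\theta_i$ ranges over all entries and $\delta=\min_i\theta_i$. We use two published results.

**Lemma 6 (Petrie, 1969; Allman et al., 2009, §6.1).** *For each $S$ and $A\ge2$ there is an $\ell$ with the following property. Outside a proper algebraic subvariety, the parameters of a stationary hidden Markov model are determined, up to relabelling, by the law of $\ell$ consecutive symbols.*

**Lemma 7 (Bickel et al., 1998, Lemmas 1 and 2, specialized).** *Let $l_T$ be the log-likelihood of a stationary finite-alphabet hidden Markov model, and let all entries of the true parameter $\theta$ be positive. There is a positive semidefinite $\mathcal I(\theta)$ such that $T^{-1/2}\nabla l_T(\theta)\Rightarrow\mathcal N(0,\mathcal I(\theta))$. For every possibly random sequence $\theta_T\to\theta$ almost surely, $-T^{-1}\nabla^2l_T(\theta_T)\to\mathcal I(\theta)$ in probability.*

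For dice and Markov chains, the first statement holds with $\ell=1$ and $\ell=2$. The second follows from the central limit theorem and the law of large numbers for counts.

**Step 1: estimation (R2).** Let $\Phi(\theta)$ be the stationary law of $\ell$ consecutive symbols. It is a rational function of $\theta$, with a denominator that is positive when $\delta>0$. It is injective on the interior of $\Theta$ minus a proper subvariety. By the constant rank theorem, some $d\times d$ minor of $D\Phi$ is therefore not identically zero.

Remove the zeros of that minor as well to obtain $\Theta_0$, and let $\Phi_\circ$ be the corresponding coordinates. A fibre of $\Phi_\circ$ consists of nondegenerate solutions of $d$ polynomial equations of bounded degree. Bézout's theorem bounds their number uniformly.

Let $\hat\Phi_T$ be the empirical law of the blocks of length $\ell$. Each step of the state chain contracts total variation by a factor $1-\delta$. Centre the indicators of a given block at their stationary mean. The product of those at positions $t\le u$ then has expectation at most $(1-\delta)^{(u-t-\ell+1)_+}$ in absolute value. Summing gives (R2) with $B=C/\delta$.

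**Step 2: the expansion (R1).** For the stationary process, Lemma 7 and Taylor's theorem give the expansion with $Z_T=T^{-1/2}\nabla l_T(\theta)$. For uniformity, take $\theta_T$ to maximize the error of the Hessian over $|\theta_T-\theta|\le R/\sqrt T$.

A uniform start multiplies the stationary likelihood by

$$r_T(\theta,x)=\sum_a\frac{\Pr_\theta^{\rm stat}(\text{first state}=a\mid x_{1:T})}{S\,\mu_\theta(a)},$$

where $\mu_\theta$ is the stationary law of the states. For a Markov chain the factor is $1/(A\mu_\theta(x_1))$. It is locally bounded above and below, so tightness and convergence in probability carry over to the uniform start.

It remains to show that $r_T$ is continuous in $\theta$, uniformly in $T$ and $x$. This is clear for a Markov chain. For a hidden Markov model with transition matrix $Q$, let $\phi_t$ be the law of the state at time $t$ given $x_{1:t}$. Given the symbols, the states form a backward Markov chain, which moves from $b$ at time $t+1$ to $a$ at time $t$ with probability

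$$\frac{\phi_t(a)Q(a,b)}{\sum_{a'}\phi_t(a')Q(a',b)}\ge\delta\,\phi_t(a).$$

This kernel depends only on $x_{1:t}$ and contracts total variation by $1-\delta$. Hence, locally, $|r_T-r_n|\le C(1-\delta)^{n-1}$ for $T\ge n$. For fixed $n$, the $r_n(\cdot,x)$ are finitely many continuous functions. This proves the claim, and with it the expansion.

**Step 3: the Fisher information is nonsingular.** Suppose $\mathcal I(\theta)h=0$ with $h\ne0$ and $\theta\in\Theta_0$. Then $h^\top Z_T\to0$ in probability. For each $R$, the likelihood ratio of $\theta+Rh/\sqrt T$ to $\theta$ tends to one, so the total variation distance between the two laws tends to zero.

But $D\Phi(\theta)h\ne0$ and $B$ is locally bounded. For large $R$, Chebyshev's inequality shows that $\hat\Phi_T$ distinguishes the two laws with both errors below $\frac14$. This contradiction completes (R1).

**Step 4: integrability (R4).** The stationary score is the conditional expectation, given the symbols, of the score of the full path of states and symbols. Extend a direction $h$ to all entries, so that each row sums to zero. The full score in that direction is a bounded initial term plus martingale increments of total variance at most $T\sum_ih_i^2/\theta_i$.

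Jensen's inequality and Fatou's lemma give $h^\top\mathcal Ih\le\sum_ih_i^2/\theta_i$. Taking determinants, $J\le\prod_i\theta_i^{-1/2}$. So $J^{1+\epsilon}$ and $B^\epsilon$ are integrable for $\epsilon<1$.

Finally, $1/j\le C/|P|$ for a nonzero polynomial $P$, of degree $n$, say. After a linear change of coordinates, $P$ is a constant times a polynomial that is monic in one variable. Factoring it in that variable and applying Hölder's inequality shows that $|P|^{-\epsilon}$ is integrable on bounded sets when $n\epsilon<1$.

**Step 5: rounding (R3).** Let $n=\lceil\sqrt T\rceil$. Round each row $r$ to $\bar r_a=y_a^2/|y|^2$, where $y_a=(\lfloor n\sqrt{r_a}\rfloor+1)/n$. Since $0\le(y_a^2-r_a)/y_a\le2/n$,

$$\sum_a\frac{r_a^2}{\bar r_a}=|y|^2\Big(2-|y|^2+\sum_a\frac{(y_a^2-r_a)^2}{y_a^2}\Big)\le1+\frac CT.$$

A full path uses at most $2T$ draws from rows. Successive conditioning bounds its expected likelihood ratio by $(1+C/T)^{2T}$. Data processing for the $\chi^2$ divergence gives the same bound for $\mathbb E_\theta[p_\theta/\bar p_\theta]$.

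The rounded task depends only on the lattice cube of side $1/n$ that contains $(\sqrt{\theta_i})_i$. This point lies on a $d$-dimensional product of unit spheres. A subset of that product meets at most $Cn^d\tau_n$ cubes, where $\tau_n$ is the surface measure of its $1/n$-neighbourhood. To see this, choose one of its points in each cube: the $1/n$-balls around them have measure at least $n^{-d}/C$ and bounded overlap.

There are therefore $O(T^{d/2})$ rounded tasks, and we take $\nu_T$ uniform. A compact null set has a compact null image, so $\tau_n\to0$ and it has $o(T^{d/2})$ roundings. □

### A.8 Proof of Theorem 2

**Step 1: the smallest offset.** By Lemma 2 and Jensen's inequality,

$$c=\mathbb EF_d(\lambda^*/\rho)\ge F_d\big(\lambda^*e^{-\mathbb E\ln\rho}\big)=F_d\big(e^{\gamma-d/2}\big).$$

Equality holds exactly when $\rho$ is $\Pi$-almost surely constant. Since $F_d$ is strictly decreasing, this proves (i).

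**Step 2: reduction to a tail.** Let $Y$ be $\ln\rho-G$ minus its mean. Apply (6) with $\varepsilon=1$ and $K=\lfloor\lambda^*N_T\rfloor$, and let $T\to\infty$ using Lemmas 3 and 4. This gives

$$e^{-1}\,\mathbb E(Y-\gamma-1)_+\le c\le\mathbb E\ln(1+e^{Y-\gamma}). \tag{13}$$

**Step 3: the cumulant function.** Let $k_d(u)=\ln\mathbb Ee^{uY}$, so that $k_d(0)=k_d'(0)=0$.

For the die, put $A=d+1$ and $\beta=\alpha-\frac12$. Here $J=\prod_a\theta_a^{-1/2}$, so $\ln\rho=-\beta\sum_a\ln\theta_a$ up to a constant. Write $\tau(y)=(\ln\Gamma)''(y)=\sum_{n\ge0}(y+n)^{-2}$. The Dirichlet integral gives, near $u=0$,

$$k_d''(u)=\frac d{2(1+u)^2}+\beta^2\Big(A\,\tau(\alpha-u\beta)-A^2\tau\big(A(\alpha-u\beta)\big)\Big).$$

Since $\tau(y)\sim1/y$ as $y\to\infty$, we have $k_d''(u)/d\to v_\alpha$ as $d\to\infty$ and $u\to0$.

For regression, $\ln\rho=|\theta|^2/2$ up to a constant, so $k_d(u)=-\frac d2\ln(1-u^2)$. In both cases, with $v=v_\alpha$ or $v=1$,

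$$k_d(u)=\tfrac12vd\,u^2(1+o(1))\qquad(d\to\infty,\ u\to0). \tag{14}$$

**Step 4: matching bounds.** Put $a=\sqrt{vd\ln d}$. By (14), $k_d(y\ln d/a)/\ln d\to y^2/2$ for every real $y$. The Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6), at speed $\ln d$, gives

$$\Pr(Y>xa)=d^{-x^2/2+o(1)}\qquad(x>0).$$

Suppose $\gamma\le xa$ along a subsequence, with $0<x<x'<1$. The left side of (13) is then at least $e^{-1}((x'-x)a-1)\,d^{-x'^2/2+o(1)}$, which diverges.

Suppose instead that $\gamma\ge xa$ along a subsequence, with $x>1$. For $0<u\le1$ we have $\ln(1+e^y)\le e^{uy}/u$. With $u=x\ln d/a$, the right side of (13) is at most $d^{(1-x^2)/2+o(1)}$, which tends to zero.

Both cases contradict (13), so $\gamma\sim a$. The case $\alpha=\frac12$ is Jeffreys' prior, and it gives the statement for $\gamma_d$. □

### A.9 Proof of Theorem 3

Monotonicity was proved in A.1.

**Step 1: exponents below one.** As $K\to\infty$, Riemann sums give $\kappa/K\Rightarrow U^{1/(1-s)}$ and

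$$Kw_\kappa\Rightarrow W^{(s)}:=(1-s)U^{-s/(1-s)}.$$

Also $Kw_k\le(K/k)^s$. For $\eta>0$ with $s(1+\eta)<1$, this gives

$$\mathbb E(Kw_\kappa)^\eta\le\frac1K\sum_{k\le K}(K/k)^{s(1+\eta)}\le\frac1{1-s(1+\eta)}.$$

Lemma 5 therefore applies with $W=W^{(s)}/\lambda$. Lemma 2 applies with $\xi=W^{(s)}e^{-G}$. Steps 1 and 2 of A.6 now prove (i).

**Step 2: exponent one, upper bound.** Let $\ln K\sim\beta\Lambda^2$ for a fixed $\beta>0$, and put $h_K=\sum_{k\le K}1/k\sim\beta\Lambda^2$. By Lemma 4, $\Lambda\to\infty$ and $\imath-\Lambda$ is UI. Splitting the sum at $k=e^y$ shows that, for $y\ge0$,

$$\sum_{k\ge1}\frac1k\ln\Big(1+\frac{e^y}k\Big)\le\frac{y^2}2+C(1+y).$$

Take $y=\Lambda+\sqrt\Lambda$. Since $V\le e^\imath/\kappa$, (6) gives

$$\Delta(w,T)\le\frac{y^2/2+C(1+y)}{h_K}+\mathbb E(\imath-y)_+\to\frac1{2\beta}.$$

**Step 3: exponent one, lower bound.** Fix $\varepsilon>0$ and now take $y=\Lambda-\sqrt\Lambda-\ln h_K+\ln\varepsilon-1$. Then $y\sim\Lambda$, and $e^y\le K$ eventually. With probability tending to one, $\imath\ge\Lambda-\sqrt\Lambda$. That event is independent of $\kappa$, and on it $\ln(\varepsilon V)-1\ge y-\ln\kappa$.

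Since $\sum_k(y-\ln k)_+/k\ge y^2/2$ and $\|w\|_2\le2/h_K$, (6) gives

$$\Delta(w,T)\ge e^{-\varepsilon}(1-o(1))\frac{y^2}{2h_K}-o(1)\to\frac{e^{-\varepsilon}}{2\beta}.$$

As $\varepsilon$ is arbitrary, $\Delta(w,T)\to1/(2\beta)$. Monotonicity gives $\ln K_1^*\sim\Lambda^2/(2c)$. The entropy of the pool is

$$H(w)=\ln h_K+\frac1{h_K}\sum_{k\le K}\frac{\ln k}k\sim\frac12\ln K,$$

which completes (ii).

**Step 4: exponents above one.** By (12), $\Delta(w,T)\ge\Lambda(T)-H(w)$. For $s>1$ the entropy is bounded uniformly in $K$, while $\Lambda(T)\to\infty$. For large $T$, the margin therefore exceeds $c$ at every pool size. □
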